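# Recovering Explanations from Every Datalog Optimisation with a First-Order Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule reasoners rewrite Datalog programs before evaluating them, so their proofs must be translated back before they can serve as explanations. We relate this task to the argument that shows the rewriting to be sound. Our main result is that a rewriting has a first-order inductive invariant if and only if its proof trees can be translated back by a tree homomorphism whose templates are simply typed λ-terms. Every such invariant can be compiled into an MSO proof transformation, where we allow the output proof DAG to contain unused nodes. For fixed programs, this transformation runs in logarithmic space on tree-encoded proofs. Its dimension depends only on the arity of the original program, however many rewritings were composed. We also show that no bound on type order or quantifier alternation suffices, and that the rewritings with an MSO proof transformation, unlike those with an invariant, are not recursively enumerable.

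## 1 Introduction

Datalog is attractive as an ontology language because each consequence comes with a proof tree that a user can inspect. Reasoners, however, may not evaluate the rules as written. They remove redundant atoms [19], introduce magic predicates [2], drop arguments [18], and fold or unfold rules [17]. The proofs they find then refer to rules that the user has never seen.

Ivliev, Krötzsch and Marx [13] posed the problem of translating such proofs back. They showed that it can be LogCFL-hard for tree-encoded proofs and PTime-hard for DAG-encoded ones, and they proposed two transformation languages. *Proof tree homomorphisms* replace each rule application by a fixed template, and correspond to uniform containment. *MSO proof transformations* can restructure a proof globally, but come with no such criterion. Each one is designed by hand, and [13] asks which rewritings admit one.

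Our starting point is that the designer of an optimisation already knows why it is sound, usually by an induction over derivations.

**Example 1.** Suppose that the left-linear program $P_2$ has been rewritten into the bushy program $P_1$:

$$
\begin{array}{llll}
P_1: & \rho_1:\ r(x,y)\leftarrow e(x,y) &\quad& \rho_2:\ r(x,z)\leftarrow r(x,y),r(y,z)\\
P_2: & \rho_3:\ r(x,y)\leftarrow e(x,y) && \rho_4:\ r(x,z)\leftarrow r(x,y),e(y,z)
\end{array}
$$

Rule $\rho_2$ is not a logical consequence of $P_2$, so there is no template for it. The induction succeeds with the stronger hypothesis

$$\varphi_r(x,y)\;:=\;r(x,y)\wedge\forall u\,\big(r(u,x)\to r(u,y)\big).$$

In every model of $P_2$, this formula defines a relation that is closed under $\rho_1$ and $\rho_2$ and contained in $r$. It also suggests a translation: each bushy subproof should yield a linear proof of $r(x,y)$, together with a function that extends proofs of $r(u,x)$ to proofs of $r(u,y)$.

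We call such formulae *first-order invariants* (Section 3). They may use negation, equality and arbitrary quantifiers, and may be verified by any classical argument. For plain Datalog, we prove the following.

- A rewriting has a first-order invariant **if and only if** it can be reversed by a *higher-order homomorphism*, whose templates are simply typed λ-terms (Section 4).
- From an invariant one can compute an MSO proof transformation whose dimension is the maximal arity of the original program, or 1 if that is larger. For fixed programs, explanations can thus be recovered from tree-encoded proofs in logarithmic space (Section 5). Here and below, output DAGs may contain unused nodes. Since invariants compose, this covers entire sequences of optimisations.
- Arbitrarily high type orders and quantifier alternations are needed, even when the original program is a fixed one with two rules. Moreover, no effective proof system captures exactly the rewritings that have an MSO proof transformation (Section 6).

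The closest earlier result is due to Leivant [14]. He showed that the functions provably total with first-order comprehension, in the absence of axioms on data, are those representable in the simply typed λ-calculus. Our passage from invariants to homomorphisms follows this method, combined with Friedman's translation [10]; see [1] for a related extraction of higher-order grammars. The converse needs a different argument. A typing is already a proof of totality, but a well-typed term may combine rule instances whose constants do not match. Correctness is therefore a global property of equalities between unboundedly many constants. We show that it always has a local, first-order explanation, because the terms of each type have only finitely many behaviours up to renaming of constants.

Higher-order homomorphisms are higher-order tree transducers [8, 11, 16] with an additional type for constants. Their outputs can be far too large for an MSO interpretation. To obtain one nevertheless, we combine evaluation in finite models [12] with the fact that an explanation needs only one derivation of each fact.

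## 2 Preliminaries

**Syntax.** We follow [13]. Fix a countably infinite set $\mathbf C$ of constants. A *rule* has the form $p(\bar t)\leftarrow q_1(\bar t_1),\dots,q_n(\bar t_n)$, where terms are variables or constants and all head variables occur in the body. We fix an order on the variables of each rule. A *program* is a finite set of rules with disjoint finite sets of *input* and *output predicates*, where no head uses an input predicate.

**Semantics and Proofs.** A *fact* is a variable-free atom. A *proof tree* over a program and a database of input facts is a finite ordered tree labelled by facts. Each node is either a database leaf, or carries a rule and forms an instance of that rule with its children. A *proof DAG* is an acyclic graph with the same local conditions and a designated root.

We allow a proof DAG to have *unused* nodes, which are correctly derived but not reachable from the root. Read literally, the definition in [13] excludes them, although its homomorphisms produce them when a template ignores a premise. Unused nodes do not affect the unfolding, and a reachability computation removes them. We do not claim that this removal is MSO-definable or possible in logarithmic space.

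**Proof Transformations.** Throughout, $P_1$ is the optimised program and $P_2$ the original one, with the same input and output predicates. We write $P_1\sqsubseteq P_2$ if, on every input database, each output fact derived by $P_1$ is derived by $P_2$. A *proof transformation* maps each $P_1$-proof tree $T$ of an output fact to a $P_2$-proof DAG of that fact over the database leaves of $T$.

We view $T$ as a structure whose universe consists of its nodes and constants, with relations for the $i$th child, the rule at a node, and the $j$th argument of the fact at a node. In an *MSO proof transformation of dimension $k$*, each output node consists of a $k$-tuple of nodes of $T$ and a *component* from a fixed finite set. MSO formulae define the nodes, the root, the labels and the child relations. They may name finitely many constants, which are added to the universe, since $P_2$ may mention constants that are absent from $T$.

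## 3 First-Order Invariants

A *model* of $P_2$ is any set $I$ of facts over its predicates that is closed under its rules. It need not be finite or minimal. We evaluate first-order formulae in $I$ with quantifiers ranging over $\mathbf C$ and each constant denoting itself.

**Definition 1 (Invariant).** A *first-order invariant from $P_1$ to $P_2$* assigns to each predicate $p$ of $P_1$ a first-order formula $\varphi_p(\bar x)$ over the predicates of $P_2$, equality and constants. We require $\varphi_e=e(\bar x)$ for input predicates $e$, and that every model of $P_2$ satisfies the universal closures of

1. $\varphi_{q_1}(\bar t_1)\wedge\dots\wedge\varphi_{q_n}(\bar t_n)\to\varphi_p(\bar t)$ for each rule $p(\bar t)\leftarrow q_1(\bar t_1),\dots,q_n(\bar t_n)$ of $P_1$; and
2. $\varphi_p(\bar x)\to p(\bar x)$ for each output predicate $p$.

This is the usual notion of a solution to a system of Horn clauses [3], with $P_2$ as the background theory.

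**Proposition 1.** *An invariant from $P_1$ to $P_2$ implies $P_1\sqsubseteq P_2$. Invariants from $P_1$ to $P_2$ and from $P_2$ to $P_3$ yield one from $P_1$ to $P_3$.*

*Proof.* Let $I$ be the least model of $P_2$ containing an input database. By induction, $I\models\varphi_p(\bar c)$ whenever $P_1$ derives $p(\bar c)$. Condition 2 gives containment.

For the second claim, let $\varphi$ and $\psi$ be the two invariants. In a model $I$ of $P_3$, the formulae $\psi_q$ define a model of $P_2$ that has the same input facts as $I$ and whose output facts belong to $I$. Hence replacing each predicate $q$ in $\varphi_p$ by $\psi_q$ gives an invariant. ∎

**Example 2.** The standard optimisations have simple invariants.

- If each rule of $P_1$ follows logically from $P_2$, as for atom permutation, unfolding and Sagiv's minimisation, take $\varphi_p=p(\bar x)$.
- For folding as defined in [13], let $\varphi_p(\bar x)$ say that $p(\bar x)$ is the head of an instance of a $P_2$-rule whose body holds.
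- For magic sets, map each adorned predicate to the original one and each magic predicate to *true*.
- For the examples of projection pushing and filter propagation in [13], take $\exists x\,r(x,y)$ and $r(x,y)\wedge F(x)$, respectively, where $F(x)$ is the filter atom.

**Example 3.** The following pair from [13] forces proofs to grow quadratically. Program $P_1$ has the rules $r(x)\leftarrow s(x)$, $\;r(y)\leftarrow r(x),n(x,y)$ and $\mathit{goal}\leftarrow r(x),e(x)$. Program $P_2$ counts through all pairs:

$$
\begin{aligned}
q(x,x)&\leftarrow s(x) & q(x',y')&\leftarrow q(x,y),n(x,x'),s(y'),e(y)\\
q(x,y')&\leftarrow q(x,y),n(y,y') & \mathit{goal}&\leftarrow q(x,y),e(x),e(y)
\end{aligned}
$$

With $\mathit{Row}(a,b):=\forall u\,(q(u,a)\to q(u,b))$, an invariant is given by $\varphi_{\mathit{goal}}=\mathit{goal}$ and

$$\varphi_r(x):=\exists a\,\Big(s(a)\wedge \mathit{Row}(a,x)\wedge\forall b\,\big(e(b)\wedge \mathit{Row}(a,b)\to q(x,a)\big)\Big).$$

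## 4 Higher-Order Proof Tree Homomorphisms

### 4.1 The Transformation Language

We use the simply typed λ-calculus with base types $\iota$ for constants and $o$ for proofs. We write $\iota^m\to A$ for $\iota\to\dots\to\iota\to A$. The *symbols* are:

- each $c\in\mathbf C$, of type $\iota$;
- each input predicate $e$ of arity $m$, of type $\iota^m\to o$;
- each rule $\rho$ of $P_2$ with $m$ variables and $n$ body atoms, of type $\iota^m\to o^n\to o$; and
- a dummy symbol $\Omega$ of type $o$.

A closed term $N$ of base type has a *value* $[N]$, determined by its β-normal form. For type $\iota$, the normal form is a constant, and this is the value. For type $o$, we set $[e\,\bar c]=e(\bar c)$ and $[\Omega]=\mathsf{fail}$. The value $[\rho\,\bar c\,N_1\dots N_n]$ is the head of the instance of $\rho$ given by $\bar c$ if the body of that instance is $[N_1],\dots,[N_n]$, and is $\mathsf{fail}$ otherwise. Thus $[N]$ is a fact $f$ exactly when the normal form of $N$ is a $P_2$-proof tree of $f$.

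**Definition 2 (Higher-order homomorphism).** A *candidate* $H$ consists of

- a type $A_p$ for each predicate $p$ of $P_1$, with $A_e=o$ for input predicates;
- a closed term $H_\rho:\iota^m\to A_{q_1}\to\dots\to A_{q_n}\to A_p$ for each rule $\rho$ of $P_1$ with $m$ variables, head predicate $p$ and body predicates $q_1,\dots,q_n$; and
- a closed term $O_p:\iota^{\mathrm{arity}(p)}\to A_p\to o$ for each output predicate $p$.

These terms must not contain input predicate symbols. For a database leaf $T$ labelled $e(\bar c)$, let $H(T)=e\,\bar c$. If $T$ applies $\rho$ with assignment $\bar c$ to $T_1,\dots,T_n$, let

$$H(T)=H_\rho\,\bar c\;H(T_1)\dots H(T_n).$$

We call $H$ a *higher-order homomorphism from $P_1$ to $P_2$* if $[O_p\,\bar c\;H(T)]=p(\bar c)$ for every $P_1$-proof tree $T$ of an output fact $p(\bar c)$, over any input database.

We write $N(T)$ for the normal form of $O_p\,\bar c\;H(T)$. Reduction can only copy or erase the subterms $e\,\bar c$, so all database leaves of $N(T)$ are leaves of $T$. Hence $T\mapsto N(T)$ is a proof transformation. The homomorphisms of [13] arise when all types $A_p$ are $o$.

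**Example 4.** For Example 1, let $A_r=(o\to(\iota\to o\to o)\to o)\to o$, which encodes a pair of a proof and an extension function. A homomorphism is given by

$$
\begin{aligned}
H_{\rho_1}&=\lambda x\,y\,a\,k.\;k\,(\rho_3\,x\,y\,a)\,(\lambda u\,w.\,\rho_4\,u\,x\,y\,w\,a),\\
H_{\rho_2}&=\lambda x\,y\,z\,L\,R\,k.\;L\,\big(\lambda a\,F.\;R\,(\lambda b\,G.\;k\,(G\,x\,a)\,(\lambda u\,w.\,G\,u\,(F\,u\,w)))\big),\\
O_r&=\lambda x\,y\,L.\;L\,(\lambda a\,F.\,a).
\end{aligned}
$$

Definition 2 constrains only the final results, and says nothing about the intermediate terms. Our main theorem shows that a correct candidate always has an inductive justification.

**Theorem 1.** *Let $P_1$ and $P_2$ be Datalog programs with the same input and output predicates. There is a first-order invariant from $P_1$ to $P_2$ if and only if there is a higher-order homomorphism from $P_1$ to $P_2$. Each can be computed from the other.*

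### 4.2 From Invariants to Homomorphisms

Treat $=$ as an ordinary predicate, and let $\Gamma$ consist of the universal closures of

- (a) the rules of $P_2$, written as nested implications;
- (b) $x=x$;
- (c) $q(\dots,x,\dots)\to x=y\to q(\dots,y,\dots)$, for each position of each predicate $q$ of $P_2$ and of $=$; and
- (d) $c=d\to\bot$, for distinct constants $c$ and $d$.

**Lemma 1.** *A sentence $\sigma$ holds in all models of $P_2$ if and only if it is classically derivable from $\Gamma$.*

*Proof.* Models of $P_2$ satisfy $\Gamma$. Conversely, if $\sigma$ is not derivable, then some countable structure satisfies $\Gamma$ and $\neg\sigma$. By (b) and (c), $=$ is a congruence, and we pass to the quotient. By (d), the quotient is infinite and interprets distinct constants differently. We can therefore identify its domain with $\mathbf C$ so that the finitely many constants of $\sigma$ and $P_2$ denote themselves. This gives a model of $P_2$ in which $\sigma$ fails. ∎

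*Proof of Theorem 1, "only if".* Write the formulae of the invariant using only $\to$, $\forall$ and $\bot$, with $\neg\chi$ abbreviating $\chi\to\bot$. Let $\chi^*$ result from $\chi$ by replacing each atom $a\ne\bot$ with $\neg\neg a$. By the Gödel–Gentzen theorem [21, Section 2.3], if $\Gamma$ derives $\sigma$ classically, then $\Gamma^*$ derives $\sigma^*$ in minimal logic. Here this means natural deduction with the introduction and elimination rules for $\to$ and $\forall$, and no rule for $\bot$.

In minimal logic, $a$ implies $\neg\neg a$, and each axiom $\gamma\in\Gamma$ implies $\gamma^*$. Put $\psi_e=e(\bar x)$ for input predicates and $\psi_p=\varphi_p^*$ for all others. By Lemma 1, there are minimal derivations from $\Gamma$ of

$$
\forall\bar x\,\big(\psi_{q_1}(\bar t_1)\to\dots\to\psi_{q_n}(\bar t_n)\to\psi_p(\bar t)\big)
\quad\text{and}\quad
\forall\bar x\,\big(\psi_p(\bar x)\to\neg\neg p(\bar x)\big)
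\tag{1}
$$

for each rule $\rho$ of $P_1$ and each output predicate $p$, respectively. We find them by exhaustive search, and replace any remaining free variables by a constant.

*Constructing the terms.* Map formulae to types by

$$\|a\|=\|\bot\|=o,\qquad \|\chi\to\chi'\|=\|\chi\|\to\|\chi'\|,\qquad \|\forall x\,\chi\|=\iota\to\|\chi\|.$$

A derivation of $\chi$ becomes a term of type $\|\chi\|$, with introductions as abstractions and eliminations as applications. Axioms (a) become rule symbols, and axioms (b)–(d) become temporary symbols. Each β-reduction of the term corresponds to a detour conversion of the derivation, which preserves the conclusion and adds no assumptions [21, Chapter 6]. Let $D_\rho$ and $D_p$ be the terms for the derivations of (1), and set

$$A_p=\|\psi_p\|,\qquad H_\rho=D_\rho,\qquad O_p=\lambda\bar x\,u.\;D_p\,\bar x\,u\,(\lambda z.\,z).$$

*Correctness.* Let $T$ prove an output fact $f=p(\bar c)$. Composing the derivations of (1) along $T$ gives a derivation of $(f\to\bot)\to\bot$ from $\Gamma$ and the database leaves of $T$. Since there is no rule for $\bot$, we may replace $\bot$ by $f$ throughout, and this does not change the term. Applying the result to the trivial derivation of $f\to f$ gives a derivation of $f$ whose term is $O_p\,\bar c\;H(T)$.

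All symbols take arguments of base type only. The normal form of this derivation is therefore a tree of database leaves and ground instances of the axioms (a)–(d), where (d) now concludes $f$. Equalities are concluded only by (b) and (c), so by induction each equality in the tree has the form $c=c$. Hence (d) is never used, and each use of (c) concludes its own first premise.

Finally, replace the temporary symbols for (c) by projections to the first premise, and those for (b) and (d) by functions that return $\Omega$. In the normal form, this contracts all uses of (c) and erases all equalities. What remains is a $P_2$-proof tree of $f$. ∎

### 4.3 From Homomorphisms to Invariants

We would like $\varphi_p(\bar c)$ to say that $p(\bar c)$ has a proof tree $T$ for which $H(T)$ behaves correctly in the given model. This quantifies over trees and λ-terms. We show that quantifiers over constants suffice.

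We use the *basic lemma of logical relations* [15, Chapter 8]. Take a binary relation on closed terms of base type that respects β-equality, and extend it to function types by requiring that related arguments give related results. Then a closed term is related to itself whenever all of its symbols are. The same holds for unary relations.

Let $\sim$ be obtained in this way from equality of values. It is symmetric and transitive by induction on types. Every symbol is related to itself, so $\sim$ is also reflexive. It is thus an equivalence that is compatible with application, and

$$F\sim F'\iff [F\,\bar G]=[F'\,\bar G]\ \text{ for all complete lists $\bar G$ of closed arguments.}\tag{2}$$

Let $\Pi$ be the group of permutations of $\mathbf C$ that fix the constants of $P_2$. It acts on terms by renaming constants, and $[\pi N]=\pi[N]$. By (2), it preserves $\sim$.

**Lemma 2.** *For each closed term $M:\iota^m\to o$, one of the following holds.*

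- *$[M\bar c]=\mathsf{fail}$ for all $\bar c$.*
- *There are an atom $a(\bar x)$ and a conjunction $E(\bar x)$ of at most $m$ equations such that $[M\bar c]=a(\bar c)$ if $E(\bar c)$ holds, and $[M\bar c]=\mathsf{fail}$ otherwise.*

*For each closed term $M:\iota^m\to\iota$, the map $\bar c\mapsto[M\bar c]$ is constant or a projection.*

*Proof.* Normalise $M\bar x$ for fresh variables $\bar x$ of type $\iota$. At type $\iota$, the result is a variable or a constant. At type $o$, it is a tree of symbols with variables and constants in the positions of type $\iota$, and it stays normal when $\bar c$ replaces $\bar x$. It then encodes a proof exactly if it contains no $\Omega$ and each required body atom equals the atom concluded by the corresponding child. This condition is either unsatisfiable or a satisfiable set of equations between variables and constants. In solved form, such a set has at most $m$ equations. We take $a$ to be the atom at the root. ∎

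The next lemma is the key step. In the terminology of [6], it implies that the closed terms of each type form an orbit-finite set modulo $\sim$.

**Lemma 3 (Finite basis).** *For each type $A$ there is a finite set $\mathcal B_A$ of closed terms $G:\iota^{m_G}\to A$, containing no constants from $\mathbf C$, such that every closed term $N:A$ satisfies $N\sim G\,\bar c$ for some $G\in\mathcal B_A$ and some $\bar c$.*

*Proof.* Write $A=A_1\to\dots\to A_n\to b$ with $b$ a base type and $n\ge0$. By induction, the sets $\mathcal B_{A_i}$ exist. For a closed term $N:A$ and each choice of $G_i\in\mathcal B_{A_i}$, consider the function

$$(\bar c_1,\dots,\bar c_n)\;\mapsto\;[\,N\,(G_1\bar c_1)\dots(G_n\bar c_n)\,].$$

Every closed argument of $N$ is equivalent to some $G_i\bar c_i$. By (2), these finitely many functions therefore determine $N$ up to $\sim$. Lemma 2 represents each of them by an expression of size bounded independently of $N$. Call a list of such expressions a *description* of $N$.

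Descriptions have bounded size and use only the finitely many predicates of $P_2$. They consequently fall into finitely many orbits under $\Pi$. Since the $G_i$ contain no constants, $\pi d$ describes $\pi N$ whenever $d$ describes $N$.

For each orbit that contains a description of some term, choose one such term $N_0$. Abstract all constants $\bar c_0$ of $N_0$ to obtain a term $G$ with $G\,\bar c_0=_\beta N_0$, and put $G$ into $\mathcal B_A$. Any closed $N:A$ shares a description with some $\pi N_0$, and so $N\sim\pi N_0=_\beta G\,(\pi\bar c_0)$. ∎

Let $I$ be a model of $P_2$. We define the closed terms that are *sound in $I$* by induction on types:

- every term of type $\iota$ is sound;
- a term $N:o$ is sound if $[N]\in I$ or $[N]=\mathsf{fail}$; and
- a term of function type is sound if it maps sound arguments to sound results.

By induction on types, soundness is invariant under $\sim$. Constants and $\Omega$ are sound, and rule symbols are sound because $I$ is closed under the rules. By the basic lemma, every closed term without input predicate symbols is sound.

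**Lemma 4.** *For each closed term $F:\iota^m\to A$ there is a first-order formula $\gamma_F(\bar x)$ such that, for all models $I$ of $P_2$ and all $\bar c$, we have $I\models\gamma_F(\bar c)$ if and only if $F\bar c$ is sound in $I$.*

*Proof.* We use induction on $A$, for all $m$ at once. For $A=\iota$, take *true*. For $A=o$, take *true* or $E(\bar x)\to a(\bar x)$, according to the two cases of Lemma 2. For $A=B\to C$, take

$$\gamma_F(\bar x):=\bigwedge_{G\in\mathcal B_B}\forall\bar y\,\Big(\gamma_G(\bar y)\to\gamma_{\lambda\bar x\bar y.\,F\bar x\,(G\bar y)}(\bar x,\bar y)\Big).$$

By Lemma 3 and invariance under $\sim$, it suffices to test the arguments $G\,\bar d$, as this formula does. ∎

*Proof of Theorem 1, "if".* Let $H$ be a higher-order homomorphism, and let $K$ be the finite set of constants in $P_1$, $P_2$ and $H$. For a predicate $p$ and $G\in\mathcal B_{A_p}$, consider the set

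$$\{(\bar c,\bar d)\mid H(T)\sim G\,\bar d\text{ for some $P_1$-proof tree $T$ of $p(\bar c)$ over some input database}\}.$$

It is invariant under all permutations that fix $K$. Membership thus depends only on which entries are equal to each other or to given elements of $K$. Hence the set is defined by a Boolean combination $\theta_{p,G}(\bar x,\bar y)$ of equations. For each non-input predicate $p$, put

$$\varphi_p(\bar x):=\bigvee_{G\in\mathcal B_{A_p}}\exists\bar y\,\big(\theta_{p,G}(\bar x,\bar y)\wedge\gamma_G(\bar y)\big).$$

By Lemmas 3 and 4, for every model $I$ of $P_2$,

$$I\models\varphi_p(\bar c)\iff p(\bar c)\text{ has a $P_1$-proof tree $T$ such that $H(T)$ is sound in $I$.}\tag{3}$$

The database of $T$ need not be contained in $I$. Equivalence (3) also holds for input predicates with $\varphi_e=e(\bar x)$, since their only proof trees are single leaves.

For condition 1 of Definition 1, consider an instance of a rule $\rho$ with assignment $\bar c$ whose body satisfies the formulae $\varphi_{q_i}$. Choose trees $T_i$ by (3), and combine them by $\rho$ into a proof tree $T$ over the union of their databases. The term $H_\rho$ contains no input predicate symbols, so it is sound. Therefore $H(T)=H_\rho\,\bar c\,H(T_1)\dots H(T_n)$ is sound, and the head satisfies $\varphi_p$.

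For condition 2, let $I\models\varphi_p(\bar c)$ for an output predicate $p$, and choose $T$ by (3). Then $O_p\,\bar c\,H(T)$ is sound. Its value is $p(\bar c)$, because $H$ is a homomorphism. Hence $p(\bar c)\in I$.

An invariant therefore exists. By Lemma 1, we can find one by enumerating formulae together with derivations from $\Gamma$. ∎

Checking a proposed invariant involves first-order validity. Theorem 1 lets us replace it by a certificate that can be checked effectively.

**Proposition 2.** *It is decidable whether a candidate is a higher-order homomorphism.*

*Proof.* Let $K$ be as above, and let $K'$ extend it by two constants. If the candidate fails on $T$, then $N(T)$ contains $\Omega$, or two atoms that should agree differ in their predicates or in constants $c\ne d$. Choose $h:\mathbf C\to K'$ that fixes $K$ and, in the last case, keeps $c$ and $d$ apart. Then $h(T)$ is a proof tree, and $N(h(T))=h(N(T))$ has the same defect. It thus suffices to test trees over $K'$.

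Interpret $\iota$ by $K'$, $o$ by the facts over $K'$ and $\mathsf{fail}$, and function types by full function spaces. There are finitely many pairs of a root fact of some $T$ and the denotation of $H(T)$. We compute them by saturation under the rules of $P_1$, and test $O_p$ on each. ∎

## 5 Complexity of Recovering Explanations

The tree $N(T)$ may be too large to write down, and exponential size can be unavoidable [13]. We therefore query it without constructing it. Fix a homomorphism $H$, and let $K$ again contain the constants of $P_1$, $P_2$ and $H$.

A *colouring* $\kappa$ maps $\mathbf C$ to a finite set. The *coloured version* of a proof tree records at each node its rule or input predicate, and the colours of its assignment or arguments. It is a tree over a finite alphabet. The following lemma uses the evaluation method of [12].

**Lemma 5.** *Fix a finite set of colours and the colours of $K$. From a deterministic bottom-up tree automaton $\mathcal A$ one can compute another that reads the coloured version of $T$ and determines the state reached by $\mathcal A$ on the coloured version of $N(T)$.*

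*Proof.* Let $D_\iota$ be the set of colours, $D_o$ the set of states of $\mathcal A$, and $D_{A\to B}$ the set of all functions from $D_A$ to $D_B$. Interpret constants by $\kappa$, rule and input symbols by the transitions of $\mathcal A$, and $\Omega$ arbitrarily. The resulting denotation $[\![\cdot]\!]$ is invariant under β-reduction, so $[\![O_p\,\bar c\,H(T)]\!]$ is the required state. Moreover,

$$[\![H(T)]\!]=[\![H_\rho]\!]\;\kappa(\bar c)\;[\![H(T_1)]\!]\dots[\![H(T_n)]\!]\tag{4}$$

whenever $T$ applies $\rho$ with assignment $\bar c$ to $T_1,\dots,T_n$. The denotations of $H_\rho$ and $O_p$ are fixed, and the sets $D_{A_p}$ are finite. Thus (4) is the transition function of the required automaton. ∎

**Theorem 2.** *Let $k\ge1$ bound the arities of the predicates of $P_2$. From a first-order invariant from $P_1$ to $P_2$ one can compute an MSO proof transformation of dimension $k$. Its output DAGs contain each fact at most once and may contain unused nodes. For fixed programs, they can be computed from tree-encoded proofs in logarithmic space.*

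*Proof.* Obtain $H$ from Theorem 1. For a fact $g$ in $N(T)$, let $\mathit{first}(g)$ be the first node labelled $g$ in post-order. Define a graph $G(T)$ whose nodes are the facts in $N(T)$. The node $g$ has the rule of $\mathit{first}(g)$, and its children are the facts at the children of $\mathit{first}(g)$. The root is the fact proved by $T$.

Each node of $G(T)$ is a correct inference or a database leaf of $T$. If $g'$ is a child of $g$, then $g'$ labels a child of $\mathit{first}(g)$, so $\mathit{first}(g')$ precedes $\mathit{first}(g)$. Hence $G(T)$ is acyclic, and is a proof DAG.

*Definability.* The graph $G(T)$ is determined by statements of two forms:

- $q(\bar d)$ occurs in $N(T)$, and $\mathit{first}(q(\bar d))$ carries a given symbol;
- the $i$th child of $\mathit{first}(q(\bar d))$ is labelled $q'(\bar d')$.

Colour each constant by the set of positions at which it occurs in $\bar d\,\bar d'$. There are at most $2^{2k}$ colours. For each of the finitely many colourings of $K$, both statements are MSO properties of the coloured version of $N(T)$. MSO and tree automata are effectively equivalent [20], so by Lemma 5 they are MSO properties of the coloured version of $T$.

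This coloured version is first-order definable in $T$ with parameters $\bar d,\bar d'$. Indeed, the value of each rule variable is an argument of a child, and the predicate of a database leaf is determined by the rule at its parent. The colours of $K$ are given by equations. Both statements are therefore expressed by MSO formulae over $T$ with free variables $\bar d,\bar d'$.

*Dimension.* Each constant of $N(T)$ belongs to $K$ or occurs in $T$. Represent a constant of $K$ by its name, and any other constant by its first occurrence $(v,j)$ as the $j$th argument at a node $v$ of $T$. A fact is then represented by at most $k$ nodes, which we pad with the root. Its predicate, the indices $j$ and the names from $K$ form the component. This representation is unique and MSO-definable.

*Space.* We enumerate all tuples $\bar d,\bar d'$. For each, the coloured version of $T$ is computable in logarithmic space. A fixed MSO sentence can be evaluated on trees over a finite alphabet in logarithmic space [7]. ∎

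Example 3 shows that the dimension cannot be lowered for $k=2$. By Proposition 1, the theorem applies to any finite sequence of rewritings with invariants. The dimension depends neither on the length of the sequence nor on the intermediate programs.

The space bound does not extend to DAG-encoded inputs unless LogSpace = PTime. The PTime-hard pair of [13] has the invariant $\varphi_{\mathit{maybe}}(g)=\mathit{true}(g)\vee\mathit{false}(g)$. However, a user who explores an explanation step by step can still be served quickly.

**Corollary 1.** *Fix programs with a first-order invariant. Given a proof DAG with $n\geq2$ nodes and unfolding $T$, and a fact $g$ of $G(T)$, the rule and premises of $g$ in $G(T)$ can be computed with $O(n\log n)$ operations on nodes and constants.*

*Proof.* A deterministic bottom-up automaton runs on a DAG in linear time. By Lemma 5, one run determines the rule at $\mathit{first}(g)$. For a set $S$ of constants, add membership in $S$ to the colours. One run then decides whether a given variable at $\mathit{first}(g)$ takes a value in $S$. After sorting the $O(n)$ constants of the input and of $K$, binary search finds each value in $O(\log n)$ runs. ∎

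## 6 Limits of the Transformation Languages

### 6.1 Type Order and Quantifier Alternation

Since any proof of the right fact is acceptable, one might hope that types of some fixed order always suffice. Here base types have order 0, and $\mathrm{ord}(A\to B)=\max(\mathrm{ord}(A)+1,\mathrm{ord}(B))$. To refute this, let $Q$ be the following program with output predicate $\mathit{cmp}$:

$$\mathit{cmp}(x,y)\leftarrow \mathit{nil}(x),\mathit{any}(y)\tag{5}$$
$$\mathit{cmp}(x,y)\leftarrow \mathit{cons}(x,h,t),\mathit{cmp}(y,h),\mathit{cmp}(t,y)\tag{6}$$

Program $L_m$ merely checks that both arguments are lists nested to depth at most $m$:

$$
\begin{aligned}
\ell_j(x)&\leftarrow \mathit{nil}(x),\mathit{any}(x) &&(0\le j\le m)\\
\ell_j(x)&\leftarrow \mathit{cons}(x,h,t),\mathit{any}(x),\ell_{j-1}(h),\ell_j(t) &&(1\le j\le m)\\
\mathit{cmp}(x,y)&\leftarrow \ell_m(x),\ell_m(y)
\end{aligned}
$$

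Our lower bound counts nested sets, a familiar device in non-elementary lower bounds (see, e.g., [9]).

**Theorem 3.** *For every $m\ge1$ there is a first-order invariant from $L_m$ to $Q$. Every higher-order homomorphism from $L_m$ to $Q$ has $\mathrm{ord}(A_{\ell_m})\ge m$. In every invariant, each prenex form of $\varphi_{\ell_m}$ has at least $(m-5)/2$ quantifier blocks.*

*Proof. Existence.* Define

$$\chi_0(x):=\mathit{any}(x),\qquad\chi_{i+1}(x):=\mathit{any}(x)\wedge\forall y\,(\chi_i(y)\to \mathit{cmp}(x,y)).$$

By (5), $\mathit{nil}(x)\wedge \mathit{any}(x)$ implies every $\chi_i(x)$. Next assume $\mathit{cons}(x,h,t)$, $\mathit{any}(x)$, $\chi_i(h)$ and $\chi_{i+2}(t)$. Each $y$ with $\chi_{i+1}(y)$ satisfies $\mathit{cmp}(y,h)$ and $\mathit{cmp}(t,y)$, so (6) gives $\chi_{i+2}(x)$. Finally, $\chi_{2m+1}(x)\wedge\chi_{2m}(y)$ implies $\mathit{cmp}(x,y)$. Hence $\varphi_{\ell_j}=\chi_{2j}\wedge\chi_{2j+1}$ and $\varphi_{\mathit{cmp}}=\mathit{cmp}(x,y)$ form an invariant.

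*Order.* For $s\ge m$, let $U_0=\{1,\dots,2s\}$, and let $U_{j+1}$ consist of the subsets of $U_j$ of size $|U_j|/2$. All $|U_j|$ are even, and $|U_{j+1}|\ge2^{|U_j|/2}$. Thus $|U_m|\ge\exp_m(s-m)$, where $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

Encode $u\in U_0$ by a $\mathit{nil}$-constant of colour $u$. Encode $u\in U_{j+1}$ by a list of the encodings of its elements, whose cells and final $\mathit{nil}$ have colour 0. All these constants are distinct, lie outside $K$, and satisfy $\mathit{any}$. The constants of $K$ get colour 0. Each $u\in U_m$ gives a proof tree $T_u$ of an $\ell_m$-fact. For $u,v\in U_m$, let $T_{u,v}$ join disjoint copies of $T_u$ and $T_v$ by the last rule of $L_m$. Over its leaves, each $\mathit{cmp}$-fact has at most one $Q$-proof tree.

Consider the following automaton with Boolean states. At rule (5), it returns *true* if the colour of $x$ is 0 or equals that of $y$. At rule (6), it returns $\neg b_2\wedge b_3$, where $b_i$ is the state of the $i$th premise. We claim that for $u,v\in U_j$ the proof of $\mathit{cmp}(u,v)$ evaluates to *true* exactly when $u=v$. This is immediate for $j=0$. For $j>0$, it evaluates to *true* exactly if $\mathit{cmp}(v,u')$ evaluates to *false* for all $u'\in u$. Equivalently, for every $u'\in u$ there is $v'\in v$ such that $\mathit{cmp}(u',v')$ evaluates to *true*. By induction, this means $u\subseteq v$, and hence $u=v$.

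Interpret a homomorphism over this automaton as in Lemma 5. By (4), the state of $N(T_{u,v})$ depends only on $[\![H(T_u)]\!]$ and $[\![H(T_v)]\!]$. If these agreed for some $u\ne v$, then $T_{u,v}$ and $T_{v,v}$ would give the same state. Hence $|D_{A_{\ell_m}}|\ge|U_m|$. On the other hand, induction on types shows $|D_A|\le\exp_n(s^{O(1)})$ for each fixed type $A$ of order $n$. Letting $s$ grow gives $n\ge m$.

*Alternation.* Suppose that $\varphi_{\ell_m}$ has $b$ quantifier blocks and a matrix in disjunctive normal form. Write the matrix as $C_1\to\dots\to C_r\to\bot$, where each $C_i$ has the form $l_1\to\dots\to l_t\to\bot$ for literals $l_j$. In the construction of Section 4.2, literals get order at most 3, so the matrix gets order at most 5. A universal block preserves this bound, and an existential block $\neg\forall\bar y\,\neg$ adds 2. Thus $m\le\mathrm{ord}(A_{\ell_m})\le2b+5$. ∎

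### 6.2 Transformations Based on Monadic Second-Order Logic

The converse of Theorem 2 fails.

**Example 5.** Let $L$ arise from $L_m$ by dropping the indices of $\ell_j$. An invariant from $L$ to $Q$ would serve for all $L_m$, so by Theorem 3 there is none. Yet there is an MSO proof transformation of dimension 2. It keeps the database leaves, and creates a $\mathit{cmp}$-node for each pair $(u,v)$ of $\ell$-nodes. This node uses (5) or (6), according to the rule at $u$. The result is acyclic, since the sum of the two subtree sizes decreases along each edge between such nodes.

No stronger effective proof system closes this gap exactly. The reason is that an interpretation defines only the child relation, so its acyclicity can encode a computation. A related undecidability result for successor-based string interpretations appears in [5].

**Theorem 4.** *From a deterministic two-counter machine $M$ one can compute programs $P_1\sqsubseteq P_2$ that have an MSO proof transformation, with unused nodes allowed, if and only if $M$ does not halt from zero counters. Hence the pairs with such a transformation are not recursively enumerable.*

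*Proof.* For $i=1,2$, both programs contain $w_i(x)\leftarrow s_i(x)$ and $w_i(y)\leftarrow w_i(x),n_i(x,y)$. Program $P_1$ adds $\mathit{goal}\leftarrow w_1(x),e_1(x),w_2(y),e_2(y)$, so its proofs describe two paths, of lengths $m_1$ and $m_2$. Program $P_2$ adds the following rules, which ensure containment by traversing both paths in step:

$$d(x,y)\leftarrow s_1(x),s_2(y)\qquad d(x',y')\leftarrow d(x,y),n_1(x,x'),n_2(y,y')$$
$$\mathit{goal}\leftarrow d(x,y),e_1(x)\qquad \mathit{goal}\leftarrow d(x,y),e_2(y)\tag{7}$$

Program $P_2$ also has a predicate $\mathit{ok}_q(t,x,y)$ for each state $q$ of $M$. The arguments represent a time and two counters by positions on the first path. Each transition from $q$ to $q'$ gives a rule

$$\mathit{ok}_q(t,x,y)\leftarrow n_1(t,t'),\ \delta,\ \mathit{ok}_{q'}(t',x',y'),$$

where $\delta$ expresses an increment or decrement by $n_1$, or a zero test by $s_1$, and unchanged counters keep their variable. Let $q_0$ be the initial state and $h$ the halting state, which has no transitions. For all $q$ and all $z\in\{t,x,y\}$, we add

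$$\mathit{ok}_q(t,x,y)\leftarrow w_1(t),w_1(x),w_1(y),e_1(z)\tag{8}$$
$$\mathit{ok}_h(t,x,y)\leftarrow w_1(t),w_1(x),w_1(y),s_1(u),\mathit{ok}_{q_0}(u,u,u)\tag{9}$$
$$\mathit{goal}\leftarrow s_1(u),\mathit{ok}_{q_0}(u,u,u)\tag{10}$$

Suppose that $M$ does not halt. Keep the database leaves and $w_1$-nodes of the input, and create an $\mathit{ok}_q$-node for each triple of $w_1$-nodes. Derive it by (8) if one of the three positions is last. Otherwise use (9) if $q=h$, and the applicable transition if $q\ne h$. Derive the root by (10). This is MSO-definable in dimension 3. Time increases along all edges between $\mathit{ok}$-nodes except those from (9). A cycle would thus contain a run of $M$ from its initial configuration to $h$, so the graph is acyclic.

Suppose that $M$ halts after $j$ steps, and consider inputs with pairwise distinct, unnamed constants and $m_1,m_2>j$. Rule (8) does not apply along the run of $M$. Any proof of the initial $\mathit{ok}$-fact would have to follow this run and return to the same fact by (9), so there is none. The root must therefore use the first rule of (7) if $m_1<m_2$, and the second if $m_1>m_2$.

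These inputs are obtained from the words $a^{m_1}b^{m_2}$ by a one-dimensional MSO interpretation. Under an MSO proof transformation, the words for which the root uses the first rule would therefore form a regular language. Pumping the first block of $a^mb^{m+1}$ for large $m$ gives a contradiction. ∎

## 7 Conclusions and Outlook

We have shown that a Datalog rewriting has a first-order invariant exactly when it can be reversed by a higher-order homomorphism. A soundness proof of this kind is all that an optimiser needs to supply. The proof transformation can be computed from it, is MSO-definable if unused nodes are allowed, and runs in logarithmic space on tree-encoded proofs. Under the same convention, Theorem 4 shows that the MSO-reversible rewritings as a whole are not generated by any effective system of primitives and combinators, such as the one that [4] provides for first-order tree-to-tree functions.

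Several questions remain open. We do not know whether unused nodes can always be avoided in Theorem 2, or whether every rewriting with an invariant can be reversed by a sequence of one-dimensional MSO proof transformations. The automata of Lemma 5 can be very large, so an implementation should begin with invariants of low order, such as those of Section 3. Finally, existential rules introduce new values into proofs, and it would be interesting to learn whether the finite basis lemma survives this extension.
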